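# CO-ARRAY INTERPOLATION BEYOND THE CONTIGUOUS SEGMENT: GUARANTEES FOR NON-UNIFORM AND RANDOM SCENES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks whether positive semidefinite (PSD) interpolation of a difference co-array identifies more sources than its contiguous segment does. For coprime arrays the answer is no in the worst case, but we show that the failing scenes are exceptional. Let $n$ be the first hole of an arbitrary co-array, and suppose that $\ell$ of the next $u$ lags are present. As $u/n\to0$, PSD interpolation handles $\ell-o(u)$ additional sources in every scene whose first circular moment is bounded away from zero. If also $u\to\infty$, the same holds with high probability for independent directions whose densities are bounded below. The count is optimal up to $o(u)$ when the window reaches the end of the co-array. For large standard coprime arrays, we prove a constant-factor gain for sources drawn independently from any fixed atomless distribution. No separation is assumed. The interpolation error is linear in the measurement error, with a constant that depends on the directions.

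***Index Terms*—** Co-array interpolation, coprime arrays, Toeplitz completion, identifiability, DOA estimation.

## 1. INTRODUCTION

Sparse arrays can estimate more directions-of-arrival (DOAs) than they have sensors, because correlations are observed on the difference co-array. The standard coprime array with parameters $M,N$ has about $3MN/2$ positive lags, but only the first $MN+M-1$ are consecutive [2]. Interpolation algorithms fill the holes so that the remaining lags can be used [3, 4, 5].

Qiao and Pal [1] gave an error bound common to all algorithms that keep the interpolated matrix PSD. It uses only the contiguous segment, and its separation condition admits fewer sources than that segment already identifies. It therefore leaves open whether interpolation increases the number of identifiable sources.

We prove that it does. The main tool is a factorization satisfied by every scene on which interpolation fails (Lemma 1). It yields three results.

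- A deterministic criterion assigns each hole a cost, measured in sources (Theorem 1). In a sufficiently short window after the first hole, the cost is bounded if some low-order moment of the scene stays away from zero. It is close to one if the first moment does.
- For random scenes with densities bounded below, including the uniform density, all lags of a window of length $u=o(n)$ can be used, up to a loss of $o(u)$ (Theorem 2).
- Large standard coprime arrays identify $(1+c)MN$ sources drawn independently from any fixed atomless distribution, with high probability (Theorem 3). Here $c>0$ depends on the distribution, and $c=0.05$ works for uniformly distributed physical angles.

**Related Work.** Carathéodory's theorem gives uniqueness when there are at most as many sources as consecutive positive lags [6]. Beyond that number, the rank condition in [7] concerns local identifiability and does not address convex completion. The completion guarantees in [8, 9] need randomly placed samples, separation or incoherence, and logarithmic oversampling. Barvinok, Lee and Novik [10] treat the special set of odd lags, with points on a short arc. Pesavento [11] characterizes ambiguities of thinned physical arrays and notes that interpolation methods presuppose a unique completion. To our knowledge, no published result shows a constant-factor gain from interpolating a coprime co-array.

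## 2. SIGNAL MODEL AND LIMITS OF INTERPOLATION

Let $\mathbb S\subset\mathbb Z$ be the sensor positions in half wavelengths. Put $\mathbb D=\mathbb S-\mathbb S$ and $A=\max\mathbb D$, and let $\mathbb D^+$ be the non-negative part of $\mathbb D$. Every positive integer outside $\mathbb D$ is called a hole. The first hole is $n$, and we assume $n<A$. For an integer $u\ge1$, let
$$\eta(u)=\#\{\text{holes in }[n,n+u]\},\qquad m(u)=n+u-\eta(u).$$
Thus $m(u)$ is the number of positive lags up to $n+u$.

A *scene* consists of $D$ distinct normalized DOAs $\theta_i=\frac12\sin\bar\theta_i\in\mathbb R/\mathbb Z$. Write $\zeta_i=e^{j2\pi\theta_i}$. Uncorrelated sources of powers $\sigma_i^2>0$ have correlations
$$r_k=\sum_{i=1}^D\sigma_i^2\zeta_i^k,\qquad 0\le k\le A.$$
The array provides estimates $\tilde r_k=r_k+\sigma^2\delta(k)+w_k$ for $k\in\mathbb D^+$. Here $\sigma^2$ is the noise power and $\mathbf w$ is the finite-snapshot error. We also use
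$$Q(z)=\prod_{i=1}^D(1-\zeta_iz),\qquad p_k=\sum_{i=1}^D\zeta_i^k,\qquad \psi(z)=-\frac{zQ'(z)}{Q(z)}=\sum_{k\ge1}p_kz^k .$$
The numbers $p_k/D$ are the circular moments of the scene.

### 2.1. Interpolable Scenes

Let $\mathcal T(\mathbf h)$ be the Hermitian Toeplitz matrix with first column $\mathbf h\in\mathbb R\times\mathbb C^A$. The null space $\mathcal N$ of $\mathcal T(\mathbf r)$ consists of the coefficient vectors of the multiples of $Q$ of degree at most $A$. It does not depend on the powers.

**Definition 1.** *A scene is* interpolable *if $\mathbf h=\mathbf 0$ is the only vector satisfying*
$$\mathbf h_{\mathbb D^+}=\mathbf 0,\qquad \mathbf f^H\mathcal T(\mathbf h)\mathbf f\ge0\ \text{ for all }\mathbf f\in\mathcal N. \tag{1}$$

Removing sources enlarges $\mathcal N$, so it preserves this property. Interpolable scenes form an open set, because (1) with $\|\mathbf h\|_2=1$ is preserved under limits.

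*No scene with $D\ge|\mathbb D^+|$ is interpolable.* This is clear if $D>A$, since then $\mathcal N=\{\mathbf 0\}$. Otherwise, consider the vectors $h_k=\sum_i(a_i+jkb_i)\zeta_i^k$ with real $a_i,b_i$. By the confluent Vandermonde theorem they form a space of real dimension $2D$, and their quadratic forms vanish on $\mathcal N$. The condition $\mathbf h_{\mathbb D^+}=\mathbf 0$ imposes only $2|\mathbb D^+|-1$ real equations, so (1) has a non-zero solution.

### 2.2. Interpolation Algorithms

The noise power must be removed or treated as unknown. If it is kept, the true matrix is positive definite, and positivity does not determine the holes. We therefore leave lag zero free in the nuclear norm program of [1, 4]:
$$\min_{\mathbf x}\|\mathcal T(\mathbf x)\|_*\quad\text{s.t.}\quad\|(\mathbf x-\tilde{\mathbf r})_{\mathbb D^+\setminus\{0\}}\|_2\le\epsilon,\quad\mathcal T(\mathbf x)\succeq0.\tag{NUC-PSD}$$

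**Proposition 1.** *For an interpolable scene there are constants $\kappa,\kappa'$, depending only on the array and the DOAs, with the following properties.*

*(a) Every $\mathbf r^\#$ with $\mathcal T(\mathbf r^\#)\succeq0$ satisfies $\|\mathbf r^\#-\mathbf r\|_2\le\kappa\|(\mathbf r^\#-\mathbf r)_{\mathbb D^+}\|_2$.*

*(b) If $\|\mathbf w\|_2\le\epsilon$, every solution of* (NUC-PSD) *satisfies $\|\mathbf x-\mathbf r\|_2\le\kappa'\epsilon$.*

*Proof.* The vectors satisfying the inequality in (1) form a closed cone, which contains $\mathbf r^\#-\mathbf r$. On the unit sphere of this cone, $\|\mathbf h_{\mathbb D^+}\|_2$ has a positive minimum. This proves (a).

For (b), put $\mathbf h=\mathbf x-\mathbf r$. The objective equals $(A+1)x_0$ and $\mathbf r$ is feasible, so $h_0\le0$. Replacing $h_0$ by zero therefore gives a vector $\mathbf h'$ in the cone, and $\|\mathbf h'\|_2\le2\kappa\epsilon$. Testing $\mathcal T(\mathbf h)$ on a unit vector of $\mathcal N$ gives $|h_0|\le\|\mathcal T(\mathbf h')\|$. □

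With exact data the completion is thus $\mathcal T(\mathbf r)$, and co-array MUSIC returns all $D$ directions.

## 3. A UNIFIED ANALYSIS OF IDENTIFIABILITY

The following lemma adapts the factorization of functions with finitely many negative squares [12]. We give a direct proof.

**Lemma 1.** *Suppose that a scene with $D\le A$ is not interpolable. Then there are a hole $\nu\in[n,D]$, points $y_1,\dots,y_d$ with $d=D-\nu$ and $0<|y_l|\le1$, and a series $\phi(z)=\sum_{k\ge1}\phi_kz^k$ with $\sum|\phi_k|^2\le\pi^2/2$, such that*
$$\Gamma(z)=R(z)\,\frac{e^{\phi(z)}\prod_l(1-\bar y_lz)}{Q(z)^2},\qquad R(z)=\prod_l(1-z/y_l),\tag{2}$$
*has Taylor coefficient $\Gamma_k=0$ whenever $\nu+k\in\mathbb D$. In particular, every scene with $D<n$ is interpolable.*

*Proof.* Take $\mathbf h\ne\mathbf 0$ satisfying (1). The index $\nu$ of its first non-zero entry is a hole. Put $h_+(z)=\sum_{k=\nu}^Ah_kz^k$ and $s=A-D$. On the unit circle, $|Q|^2=\omega z^{-D}Q^2$ for a constant $\omega$ of modulus one. Define
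$$\omega z^{-D}Q^2h_+=\sum_{k\ge\nu-D}b_kz^k,\qquad c_k=b_k+\overline{b_{-k}} .$$
For $f=PQ$, the form in (1) is the mean of $|P|^2|Q|^2\,2\operatorname{Re}h_+$ over the circle. Since $P$ is any polynomial of degree at most $s$,
$$\mathcal T(c_0,\dots,c_s)\succeq0.\tag{3}$$
If $\nu>D$, then $c_0=0$ while $c_{\nu-D}=\omega h_\nu\ne0$, contradicting (3). Hence $d=D-\nu\ge0$.

By (3) and the Carathéodory–Toeplitz theorem [6], there is an analytic function $\mathcal C$ on the unit disc with $\operatorname{Re}\mathcal C\ge0$ whose series begins $b_0+c_1z+\dots+c_sz^s$. Let
$$H(z)=\sum_{k=1}^d\big(b_{-k}z^{-k}-\overline{b_{-k}}z^k\big),\qquad G=z^d(\mathcal C+H).$$
Then $G$ is analytic in the disc, and comparing coefficients gives
$$G=\omega Q^2z^{-\nu}h_++O(z^{A-\nu+1}),\qquad G(0)=\omega h_\nu\ne0.\tag{4}$$

For $0<t<1$, put $G_t(z)=z^d\big(\mathcal C(tz)+1-t+H(z)\big)$. On the circle $H$ is purely imaginary, so the bracket has positive real part. By the argument principle, $G_t$ has exactly $d$ zeros $y_l$ in the disc. On the circle we have $(z-y)(1-\bar yz)=z|1-\bar yz|^2$. Therefore
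$$F_t=G_t\Big/\prod_l(z-y_l)(1-\bar y_lz)$$
has positive real part on the circle, and hence in the disc.

Let $t\to1$ along a sequence on which the zeros converge. Functions with positive real part form a normal family, and $G_t\to G\not\equiv0$. We obtain
$$G=F\prod_l(z-y_l)(1-\bar y_lz),$$
where $|y_l|\le1$ and $F\not\equiv0$ is analytic with $\operatorname{Re}F\ge0$. By the open mapping theorem $F$ has no zeros. Also $y_l\ne0$, because $G(0)\ne0$.

Set $\phi=\log(F/F(0))$. Since $|\arg F|\le\pi/2$, Parseval's identity gives $\frac12\sum|\phi_k|^2\le\pi^2/4$. Finally, $\Gamma=G/(G(0)Q^2)$, so (4) gives $\Gamma_k=h_{\nu+k}/h_\nu$ for $k\le A-\nu$. □

### 3.1. Analysis of Non-Uniform Scenes

**Theorem 1.** *Let $D\ge n$, $u\ge1$ and $0<\rho<1/2$. Put*
$$E(t)=u+\frac{(D-n)t}{1-t}+\frac{3t}{(1-t)^2},$$
$$a=2\min_{|z|=\rho}|\psi(z)|-E(\rho),\qquad b=2\max_{|z|=2\rho}|\psi(z)|+E(2\rho).$$
*The scene is interpolable if $a>0$ and*
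$$D<n+u+1-\eta(u)\log_2(b/a).\tag{5}$$

**Remark 1.** A hole-free co-array ending at lag $n+u$ identifies $n+u$ sources. By (5), each hole costs at most $\log_2(b/a)$ of them, wherever it lies in the window.

*Proof.* Schwarz's lemma gives $b>2a$, so (5) implies $D\le m(u)\le A$. Suppose that the scene is not interpolable, and write (2) as $\Gamma=R\Phi$. Then
$$\lambda:=\frac{z\Phi'}{\Phi}=2\psi+z\phi'-\sum_l\frac{\bar y_lz}{1-\bar y_lz}.$$
Since $|\phi_k|\le3$ and $d\le D-n$, we have $|\lambda-2\psi|\le E(t)-u$ on $|z|=t$.

Let $v=n+u-\nu$ and $\mathbb H=\{0\le s\le v:\nu+s\notin\mathbb D\}$, so that $|\mathbb H|\le\eta(u)$. We use the classical device of removing the terms of a lacunary series by differentiation. By Lemma 1,
$$\prod_{s\in\mathbb H}\Big(z\frac{d}{dz}-s\Big)\Gamma\equiv0\pmod{z^{v+1}}.\tag{6}$$

For $s\in\mathbb H$, let $\Delta_s$ multiply the $k$th Taylor coefficient by $\min(k,u)-s$. Put $\mathcal L_sf=\lambda f+\Delta_sf$. For every analytic $f$,
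$$\Phi\,\mathcal L_sf\equiv\Big(z\frac{d}{dz}-s\Big)(\Phi f)\pmod{z^{v+1}}.$$
Apply the operators $\mathcal L_s$, $s\in\mathbb H$, to $R$ in any order, and call the result $g$. By (6), $g$ is divisible by $z^{v+1}$.

Let $\|f\|_{(t)}$ be the root mean square of $f$ on $|z|=t$. In this norm $\Delta_s$ has operator norm at most $u$. Hence
$$\|\mathcal L_sf\|_{(\rho)}\ge a\|f\|_{(\rho)},\qquad\|\mathcal L_sf\|_{(2\rho)}\le b\|f\|_{(2\rho)}.$$
As $R$ has degree $d$, it follows that
$$2^{v+1}a^{|\mathbb H|}\|R\|_{(\rho)}\le2^{v+1}\|g\|_{(\rho)}\le\|g\|_{(2\rho)}\le b^{|\mathbb H|}2^d\|R\|_{(\rho)}.$$
Since $v+1-d=n+u+1-D$, this contradicts (5). □

**Corollary 1.** *Let $\alpha>0$ and $\tau=\sqrt{u/(\alpha^2n)}\le1/20$. Every scene with $|p_1|\ge\alpha D$ and*
$$D<m(u)+1-8\tau\,\eta(u)$$
*is interpolable.*

*Proof.* We may assume $n\le D\le n+u$. Take $\rho=\alpha\tau\le1/20$. Then $E(\rho)\le E(2\rho)\le1.5u\le1.5D\rho^2$ and $D\rho\le\tau|p_1|$. Using $|\psi(z)-p_1z|\le D|z|^2/(1-|z|)$, we get
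$$a\ge2|p_1|\rho(1-2\tau),\qquad b\le4|p_1|\rho(1+3\tau).$$
Hence $\log_2(b/a)\le1+8\tau$, and Theorem 1 applies. □

**Remark 2.** For $u=A-n$, the number $m(u)=|\mathbb D^+|-1$ is the upper limit from Section 2.1. Corollary 1 comes within $8\tau\eta(u)$ of this limit, and attains it when $8\tau\eta(u)<1$.

**Corollary 2.** *For every $0<\alpha\le1$ and $k_0\ge1$ there are $c_1>0$ and $\chi\ge1$ with the following property. If $u\le c_1n$, every scene with $\max_{1\le k\le k_0}|p_k|\ge\alpha D$ and $D\le n+u-\chi\eta(u)$ is interpolable.*

*Proof.* Consider the series $f=\sum_{k\ge1}f_kz^k$ with all $|f_k|\le1$ and $\max_{k\le k_0}|f_k|\ge\alpha$. They form a compact family of non-zero analytic functions, which contains $\psi/D$. The quantity
$$\max_{1/8\le\rho\le1/4}\ \min_{|z|=\rho}|f(z)|$$
is continuous and positive on this family. It is therefore at least some $\delta\in(0,1)$.

Take $c_1=\delta/8$ and $\chi=\log_2(3/\delta)$. We may assume $n\le D\le n+u$, and then $E(1/2)\le8u\le\delta D$. For a suitable $\rho$ this gives $a\ge\delta D$ and $b\le3D$, so Theorem 1 applies. □

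### 3.2. Analysis of Random Scenes

For uniformly distributed $\theta_i$, every fixed circular moment tends to zero, and the corollaries do not give a gain proportional to $n$. Here we use the fluctuations of $u$ moments jointly.

**Theorem 2.** *There is an absolute constant $C_0\ge1$ with the following property. Let the DOAs be independent, each with a density at least $\beta>0$ on $\mathbb R/\mathbb Z$. If $1\le u<n$ and $D\le m(u)$, then*
$$\Pr(\text{not interpolable})\le e^{-2u}+(C_0/\beta)^u\,(u/n)^{m(u)+1-D}.\tag{7}$$
*In particular, this probability is at most $2e^{-u}$ if*
$$D\le m(u)-u\,\frac{\log(eC_0/\beta)}{\log(n/u)}.\tag{8}$$

For a series $f$ with $f(0)\ne0$, let $\mathbf p(f)\in\mathbb C^u$ list the coefficients of $z,\dots,z^u$ in $-zf'/f$. This map turns products into sums, and $\mathbf p(Q)=(p_1,\dots,p_u)$. By Lemma 1, failure forces $\mathbf p(Q)$ to lie near an algebraic set of dimension less than $u$. Three lemmas show that this is unlikely. All balls are Euclidean.

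**Lemma 2.** *Let $d\le u$ and $\mathbb H\subset\{1,\dots,u\}$, and put $t=d+|\mathbb H|$. Let $\mathcal X$ be the set of vectors $\mathbf p(R/\gamma)$, where*
$$R=1+\sum_{k=1}^dR_kz^k,\qquad\gamma=1+\sum_{k\in\mathbb H}\gamma_kz^k .$$
*The part of $\mathcal X$ in any ball of radius $W$ can be covered by $e^{2u}(1+2W/u)^{2t}$ balls of radius $u$.*

*Proof.* Give $R_k$ and $\gamma_k$ weight $k$. Each coordinate of $\mathbf p(R/\gamma)$ is a polynomial of weighted degree at most $u$. The Zariski closure $\overline{\mathcal X}$ is irreducible, of dimension $t'\le t$. The case $t'=0$ is trivial.

Choose $t'$ parameters on which the Jacobian has rank $t'$ at some point, and freeze the others at that point. The image remains Zariski dense. Let $w_1,\dots,w_{t'}$ be the weights of the chosen parameters. Polynomial functions of degree at most $q$ on $\overline{\mathcal X}$ then inject into the polynomials of weighted degree at most $qu$ in these parameters. As $q\to\infty$, the two spaces have dimensions asymptotic to
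$$\deg(\overline{\mathcal X})\,\frac{q^{t'}}{t'!}\qquad\text{and}\qquad\frac{(qu)^{t'}}{t'!\prod_iw_i}.$$
All weights are at most $u$, so
$$\deg\overline{\mathcal X}\le\prod_i\frac u{w_i}\le\frac{u^d}{d!}\,\frac{u^{|\mathbb H|}}{|\mathbb H|!}\le e^{2u}.$$

We use the standard volume bounds for complex algebraic sets [13]. The $2t'$-dimensional volume of $\overline{\mathcal X}$ in a ball of radius $r$ is at most $\deg(\overline{\mathcal X})\,\pi^{t'}r^{2t'}/t'!$. It is at least $\pi^{t'}r^{2t'}/t'!$ if the center lies on $\overline{\mathcal X}$.

Take a maximal $u$-separated subset of the given part of $\mathcal X$. The open balls of radius $u/2$ around its points are disjoint and lie in a ball of radius $W+u/2$. Comparing volumes proves the claim. □

**Lemma 3.** *(a) The vectors $\big(\sum_{l=1}^d\bar y_l^{\,k}\big)_{k=1}^u$ with $d\le u$ and $|y_l|\le1$ can be covered by $8^{4u}$ balls of radius $4u$.*

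*(b) For independent DOAs, there are $8^{4u}$ fixed balls of radius $12\sqrt{uD}$ whose union contains $\mathbf p(Q)$ with probability at least $1-e^{-2u}$.*

*Proof.* Let $q=4u$, and let $\mathbf F=(e^{j2\pi kl/q})$ with $1\le k\le u$ and $0\le l<q$. Then $\|\mathbf F\|=\sqrt q$. The image under $\mathbf F$ of $\{\mathbf x\in\mathbb R^q:\|\mathbf x\|_1\le T\}$ is covered by $8^q$ balls of radius $T$. Indeed, round each coordinate toward zero to a multiple of $T/q$. This moves $\mathbf x$ by at most $T/\sqrt q$ and leaves at most $2^q\binom{2q}q\le8^q$ vectors.

Let $K_u$ be the Fejér kernel with Fourier coefficients $(1-|k|/u)_+$, and put $V=2K_{2u}-K_u$. The coefficients of $V$ equal one for $|k|\le u$ and vanish for $|k|\ge2u$. The vector $\mathbf v(\theta)$ with entries $V(l/q-\theta)/q$ therefore satisfies
$$\mathbf F\mathbf v(\theta)=(e^{j2\pi k\theta})_{k=1}^u,\qquad\|\mathbf v(\theta)\|_1\le3.$$
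By Poisson's formula, each $(\bar y^{\,k})_k$ is an average of such vectors $\mathbf F\mathbf v(\theta)$. This proves (a) with $T=4u$.

For (b), put $\mathbf x=\sum_i(\mathbf v(\theta_i)-\mathbb E\mathbf v(\theta_i))$, so that $\mathbf p(Q)=\mathbb E\mathbf p(Q)+\mathbf F\mathbf x$. Independence gives $\mathbb E\|\mathbf x\|_1\le\sqrt{9qD}=6\sqrt{uD}$. Changing one DOA changes $\|\mathbf x\|_1$ by at most 6. The bounded differences inequality [14] yields $\Pr(\|\mathbf x\|_1>12\sqrt{uD})\le e^{-2u}$. □

**Lemma 4.** *Under the assumptions of Theorem 2, every $\mathbf b\in\mathbb C^u$ satisfies*
$$\Pr\big(\|\mathbf p(Q)-\mathbf b\|_2\le4u\big)\le e^{16u}\Big(\frac{21u}{\beta D}\Big)^u.$$

*Proof.* We follow Esseen's characteristic function method. Let $\boldsymbol\xi\in\mathbb C^u$ have independent $N(0,2/u)$ real and imaginary parts, so that $e^{-\|\mathbf x\|_2^2/u}=\mathbb E\,e^{j\operatorname{Re}\boldsymbol\xi^H\mathbf x}$. Put $X(\theta)=\operatorname{Re}\sum_k\bar\xi_ke^{j2\pi k\theta}$. By Markov's inequality, the probability is at most
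$$e^{16u}\,\mathbb E\,e^{-\|\mathbf p(Q)-\mathbf b\|_2^2/u}\le e^{16u}\,\mathbb E_{\boldsymbol\xi}\Big(1-\beta+\beta\Big|\int_0^1e^{jX(\theta)}d\theta\Big|\Big)^D.$$
Let $q=2u+1$, $X_l=X(\theta+l/q)$ and $Y(\theta)=q^{-1}\sum_{l=0}^{2u}e^{jX_l}$. Then $\int e^{jX}=\int Y$. By Jensen's inequality, the last expectation is at most
$$\int_0^1\mathbb E_{\boldsymbol\xi}\,e^{-\beta D(1-|Y(\theta)|)}\,d\theta.\tag{9}$$

Fix $\theta$. The covariance of $X_l$ and $X_{l'}$ is $(q\delta_{ll'}-1)/u$. Add one independent $N(0,1/u)$ variable to all the $X_l$. This leaves $|Y|$ unchanged and makes them independent, with variance $q/u\ge2$. Their densities modulo $2\pi$ are then at most $(1+2\sum_{k\ge1}e^{-k^2})/(2\pi)<1/3$.

With $\varphi=\arg Y$, we have $2q(1-|Y|)=\sum_l|e^{jX_l}-e^{j\varphi}|^2$. The triangle inequality gives
$$\sum_{l=1}^{2u}\big(1-\cos(X_l-X_{l-1})\big)\le4q(1-|Y|).$$
Now integrate out $X_{2u},\dots,X_1$ in turn, using $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$. Each step contributes a factor at most
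$$\tfrac13\sqrt{2\pi^3q/(\beta D)}\le\sqrt{21u/(\beta D)}.$$
This bounds (9) as required. □

*Proof of Theorem 2.* We may assume $D\ge n$. Put $\mu=m(u)+1-D$. If the scene is not interpolable, applying $\mathbf p$ to (2) gives
$$2\mathbf p(Q)=\mathbf p(R/\Gamma)+\Big(\sum_l\bar y_l^{\,k}\Big)_k-(k\phi_k)_k .\tag{10}$$
The last vector has norm at most $3u$. The first vector on the right lies in the set $\mathcal X$ of Lemma 2, with $\mathbb H=\{1\le k\le u:\nu+k\notin\mathbb D\}$. Since $|\mathbb H|\le\eta(u)-1+\nu-n$, we have $t=d+|\mathbb H|\le u-\mu$.

Discard the exceptional event of Lemma 3(b). Fix $\nu$, a ball from Lemma 3(a) containing the middle vector in (10), and a ball from Lemma 3(b) containing $\mathbf p(Q)$. There are at most $u\,8^{8u}$ choices. For each choice, (10) places $\mathbf p(R/\Gamma)$ in a fixed ball of radius $24\sqrt{uD}+7u\le31\sqrt{uD}$. By Lemma 2, it lies in one of at most
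$$e^{2u}\,63^{2u}\,(D/u)^{u-\mu}$$
fixed balls of radius $u$.

Once this ball is also chosen, (10) confines $2\mathbf p(Q)$ to a fixed ball of radius $u+4u+3u=8u$. Lemma 4 and a union bound give probability at most
$$u\,8^{8u}e^{18u}63^{2u}(21/\beta)^u(u/D)^\mu\le(C_0/\beta)^u(u/n)^\mu.$$
This proves (7), and (8) follows. □

### 3.3. Analysis of Coprime Arrays

For coprime $M,N\ge2$ and an integer $L\ge2$, let
$$\mathbb S=\{Mi:0\le i<N\}\cup\{Nl:0\le l<LM\}.$$
The standard array of [2] has $L=2$. We recall its hole pattern, which is also studied in [15] for general $L$. Put
$$n=(L-1)MN+M,\qquad\Sigma=\{aM+bN:a,b\in\mathbb Z_{\ge0}\}.$$
Every positive integer is uniquely $Nl-Mi$ with $0\le i<N$ and $l\ge1$. It is a lag if $l<LM$. The integers with $l\ge LM$ form the set $n+\Sigma$, and all remaining sensor differences are smaller than $n$. So the holes are exactly $n+\Sigma$.

By Sylvester's theorem, $g=(M-1)(N-1)/2$ non-negative integers lie outside $\Sigma$, and the largest is $2g-1$. Thus $A=n+2g-1$, and there are $n-1+g$ positive lags. Counting lattice points in a triangle gives
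$$\eta(u)\le\frac{(u+M+N)^2}{2MN}.\tag{11}$$

In the worst case the $g$ extra lags give nothing. Take $n$ equispaced sources of equal power. Their correlations vanish at all positive lags in $\mathbb D$, because $n$ is a hole and $A<2n$. No method based on these correlations can distinguish this scene from its rotations.

**Theorem 3.** *(a) Let $L=2$. For every $\alpha>0$ and $k_0\ge1$ there is $c>0$ such that, for large $\min(M,N)$, every scene with $\max_{1\le k\le k_0}|p_k|\ge\alpha D$ and $D\le(1+c)MN$ is interpolable.*

*(b) Let $L=2$. For every atomless distribution on $\mathbb R/\mathbb Z$ there is $c>0$ such that $D\le(1+c)MN$ independent DOAs with this distribution are interpolable with probability tending to one as $\min(M,N)\to\infty$.*

*(c) Let $D\le n-1+(1-\delta)g$. If $\alpha\sqrt{L-1}\ge20$ and $\delta=8/(\alpha\sqrt{L-1})$, every scene with $|p_1|\ge\alpha D$ is interpolable. If $L\ge3$ and $\delta=2\log(eC_0/\beta)/\log(L-1)$, the random scenes of Theorem 2 are interpolable with probability at least $1-2e^{1-2g}$.*

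*Proof.* Take $u=\lfloor tMN\rfloor$ for a small fixed $t>0$. By (11), $\eta(u)\le(t^2/2+o(1))MN$. For (a), choose $t\le\min(c_1,1/(2\chi))$ in Corollary 2. Then $c=t/2$ works.

For (b), it suffices to treat $D=\lfloor(1+c)MN\rfloor$. A non-uniform distribution has a non-zero Fourier coefficient of positive order, so (a) and the law of large numbers apply. For the uniform distribution, choose $t\le1/4$ with $\log(1/t)\ge4\log(eC_0)$. Then (8) holds with $c=t/2$ for large $M,N$.

For (c), take $u=2g-1$. Then $\eta(u)=g$, $m(u)=n-1+g$ and $u/n<1/(L-1)$. Apply Corollary 1 and Theorem 2. □

**Remark 3.** In (c), $\delta\to0$ as $L\to\infty$, uniformly in $M$ and $N$. By Section 2.1, the gain over the contiguous segment can never exceed $g$.

## 4. NUMERICAL EXAMPLES

Both examples use $L=2$ and are derived analytically.

**Uniform physical angles.** Let the $\bar\theta_i$ be independent and uniform on $[-\pi/2,\pi/2]$. Then $\psi(z)/D$ converges in probability, uniformly on $|z|\le0.8$, to $\sum_{k\ge1}J_0(k\pi)z^k$, where $J_0$ is the Bessel function. We have
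$$0.304\le|J_0(\pi)|\le0.305,\qquad|J_0(k\pi)|\le0.226\quad(k\ge2).$$
These bounds follow from tabulated values for $k\le3$, and from $|J_0(x)|\le\sqrt{2/(\pi x)}$ for $k\ge4$. The limit function therefore has modulus at least $0.0613$ on $|z|=0.4$ and at most $0.968$ on $|z|=0.8$.

Take $D=\lfloor1.05MN\rfloor$, $u=\lfloor0.075MN\rfloor$ and $\rho=0.4$ in Theorem 1. With probability tending to one as $\min(M,N)\to\infty$,
$$a\ge0.02MN,\qquad b\le2.31MN,\qquad\eta(u)\le0.003MN.$$
Then $\log_2(b/a)<7$, and the right side of (5) exceeds $1.054MN$. Hence Theorem 3(b) holds with $c=0.05$.

**Nearly all lags on an open set of scenes.** Let $P$ be an odd member of $\{M,N\}$, and suppose $P\le2g-1$. Put
$$D=n-1+g-(P-1)/2,\qquad\theta_i=i/D .$$
Then $2D-2n=2g-1-P$ is not in $\Sigma$, since $2g-1$ is not. So two holes never sum to $2D$. In particular, $D$ is a lag.

Let $\mathbf h$ satisfy (1). Here $|Q|^2=2-z^D-z^{-D}$ and $s=A-D<n$. The entries in (3) are therefore
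$$c_k=-h_{D+k}-\overline{h_{D-k}},\qquad0\le k\le s.$$
As $c_0=0$, all of them vanish. In each pair $D\pm k$ at least one member is a lag, so both entries of $\mathbf h$ are zero. These pairs cover all holes up to $A$, because $D-s=n-P$. Hence this scene and all sufficiently close scenes are interpolable.

For the ten-sensor array of [1], with $M=3$ and $N=5$, this gives 20 sources. The contiguous segment supports 17, and the upper limit is 21.

## 5. CONCLUSION

Although co-array interpolation can fail as soon as the number of sources reaches the first hole, such failures require a special arrangement of the sources. For scenes with a non-vanishing first moment, and for random scenes with densities bounded below, every lag in a short window adds one source, up to a loss that is small compared with the window. For large standard coprime arrays, the gain is a constant factor under every fixed atomless distribution.

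Two quantitative questions remain open. We have not bounded the stability constants in Proposition 1. We have also not determined the best constant in Theorem 3(b), and the value obtained for uniform $\theta_i$ is very small.
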